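\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\xm}{x_{\rm m}}
\newcommand{\etam}{\eta_{\rm m}}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\bf Every Hyperbolic Attractor Occurs in the Multistable Phase of Large Random Networks of Bistable Units}

\vspace{0.3in}
{\bf Abstract}
\end{center}

We study the network of Stern, Sompolinsky and Abbott, in which $N$ bistable units are coupled by independent Gaussian weights. We prove that wherever the mean-field entropy $S$ is positive, a typical large network has at least $e^{(S-\epsilon)N}$ stable fixed points. We then prove the same lower bound for attractors of any given hyperbolic type, periodic or chaotic. More generally, take any $C^1$ vector field that points inward on a ball within the upper activity range of $d$ given units. The network has at least this many attracting invariant manifolds on which those units follow the field, to any prescribed accuracy and slowed by a factor independent of $N$. No weight, bias or input is adjusted: the initial state alone selects the dynamics. Chaos therefore lasts forever on open sets of initial states throughout the phase associated with transient chaos. Only a bounded number of units move appreciably on these attractors, and we make no claim about random initial states.

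\section*{Introduction}

A large network of rate units with independent random connections becomes chaotic at high gain (Sompolinsky et al., 1988). Stern et al.\ (2014) gave each unit a strong connection to itself and asked how the resulting bistability competes with chaos. A mean-field calculation led them to a region of parameter space with exponentially many stable fixed points. In their simulations, activity in this region was chaotic for a long time and then came to rest. This leaves two questions. Does a typical network possess the predicted fixed points? And are these its only attractors, or can bistability and time-dependent activity coexist permanently?

Related counts are known in other settings. For the network without self-coupling, the growth rate of the expected number of fixed points was calculated by Stubenrauch et al.\ (2022) and established by Touboul (2026). For isotropic random vector fields, the expected number of stable equilibria is known (Ben Arous et al., 2021), and concentration has been proved for fields on spheres (Kivimae, 2024). Marino et al.\ (2026) estimated the number of stable fixed points of randomly coupled double-well units by a perturbative method. They observed cycles and chaos numerically at stronger coupling and left their relation to the fixed points open.

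Neural networks can generate arbitrary dynamics when something in them is designed for the purpose. With chosen couplings they realize every structurally stable system (Vakulenko, 2000). With random couplings, one can train a readout that is fed back (Sussillo and Abbott, 2009; Hart et al., 2020), or train the biases to reproduce finite stretches of trajectories (Williams et al., 2024).

We show that in a network of bistable units nothing has to be designed. We first prove that the mean-field entropy is a lower bound for the entropy of stable fixed points of a typical network, wherever it is positive. We then show that these fixed points act as programs. A frozen pattern of most of the units supplies the others with biases and effective couplings, and there are enough patterns to produce any prescribed flow, at an arbitrarily small cost in entropy.

\section*{The Model and Main Results}

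Fix $s>1$ and $g>0$, and put $\phi=\tanh$ and $F(x)=x-s\phi(x)$. Scalar functions act on vectors coordinatewise. The network is
\begin{equation}
\dot x=-F(x)+T\phi(x),\qquad x\in\R^N,\qquad T=gJ, \label{net}
\end{equation}
where $J_{ii}=0$ and the other $J_{ij}$ are independent $\mathcal N(0,1/N)$ variables. We write w.h.p.\ for ``with probability tending to $1$ as $N\to\infty$''.

The Jacobian at $x$ is $M_x=-I+T_s\Phi_x$, where $T_s=sI+T$ and $\Phi_x=\diag\phi'(x)$. A fixed point is \emph{$K$-stable} if $\|e^{tM_x}\|\le Ke^{-t/K}$ for all $t\ge0$. Let $\Sigma(s,g)$ be the supremum of the numbers $\Sigma'$ such that, for some $K$ independent of $N$, there are w.h.p.\ at least $e^{\Sigma'N}$ $K$-stable fixed points.

We next recall the mean-field entropy. The function $F$ has folds at $\pm\xm$, where $\cosh^2\xm=s$. Put $\etam=-F(\xm)>0$. Let $x_+:(-\etam,\infty)\to(\xm,\infty)$ be the inverse of $F$ on its upper branch, and let $x_-(\eta)=-x_+(-\eta)$. The outputs $\psi_\pm=\phi\circ x_\pm$ have derivatives $\psi_\pm'=1/(\cosh^2x_\pm-s)$.

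A \emph{profile} consists of $\sigma>0$ and a measurable function $m:\R\to[0,1]$ equal to $0$ for $\eta\le-\etam$ and to $1$ for $\eta\ge\etam$. Draw $\eta\sim\mathcal N(0,\sigma^2)$, and then a sign $\varsigma$ with probabilities $m_+(\eta)=m(\eta)$ and $m_-(\eta)=1-m(\eta)$. The profile is \emph{admissible} if
\begin{equation}
\sigma^2=g^2\,\E\,\psi_\varsigma(\eta)^2,\qquad Q:=g^2\,\E\,\psi_\varsigma'(\eta)^2\le1 . \label{mf}
\end{equation}
Its entropy is $-\E\log m_\varsigma(\eta)$. Let $S(s,g)$ be the supremum of the entropies of admissible profiles, or $0$ if there are none.

The profile used by Stern et al.\ (2014) is admissible, so $S$ is at least the entropy they computed. Their transition curve is where the step profile $m=\mathbf 1_{\eta>0}$ has $Q=1$. Lemma~\ref{profile} shows that $S>0$ whenever the step profile has $Q<1$. A simple sufficient condition is $g\le\cosh^2x_0-s$, where $x_0=s\tanh x_0>0$.

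\begin{theorem}\label{count}
If $S(s,g)>0$, then $\Sigma(s,g)\ge S(s,g)$.
\end{theorem}

Let $\mathcal B\subset(\xm,\infty)^d$ be a closed ball, and let $f$ be a $C^1$ vector field on $\mathcal B$ that points strictly inward on the boundary. An \emph{$\epsilon$-copy of $f$ with speed $w$} is a $C^1$ embedding $\Gamma:\mathcal B\to\R^N$ with three properties.
\begin{itemize}
\item[(i)] For some inward-pointing $\tilde f$ with $\|\tilde f-f\|_{C^1}\le\epsilon$, the map $\Gamma$ sends solutions of $\dot y=w\tilde f(y)$ to solutions of \eqref{net}.
\item[(ii)] The first $d$ units display the solution: $|\Gamma_j(y)-y_j|\le\epsilon$ for $j\le d$.
\item[(iii)] The image of the interior of $\mathcal B$ lies in an open forward-invariant set $U\subset\R^N$, on which $\dist(x(t),\Gamma(\mathcal B))\le Ce^{-wt}\dist(x(0),\Gamma(\mathcal B))$ for some $C$ that may depend on $N$.
\end{itemize}

\begin{theorem}\label{main}
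Let $0<\Sigma'<\Sigma(s,g)$. For every $d$, $\mathcal B$ and $f$ as above and every $\epsilon>0$, there is $w>0$, independent of $N$, such that w.h.p.\ the network contains at least $e^{\Sigma'N}$ $\epsilon$-copies of $f$ with speed $w$, whose sets $U$ are pairwise disjoint.
\end{theorem}

By Theorem~\ref{count}, this applies to every $\Sigma'\in(0,S)$. By symmetry, any $d$ units named in advance can replace the first $d$.

\begin{corollary}\label{hyp}
Let $0<\Sigma'<\Sigma(s,g)$, and fix a compact hyperbolic attractor of a $C^1$ vector field in any dimension. W.h.p.\ the network has at least $e^{\Sigma'N}$ disjoint attractors that are orbit equivalent to it. In particular, it has this many attracting limit cycles and this many chaotic attractors.
\end{corollary}

\begin{corollary}\label{flip}
Let $0<\Sigma'<\Sigma(s,g)$. W.h.p.\ there are at least $e^{\Sigma'N}$ disjoint nonempty open forward-invariant sets in which the first unit flips forever between $x_1>\xm$ and $x_1<-\xm$.
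\end{corollary}

\section*{The Frozen-Pattern Approach}

For Theorem~\ref{count} we count approximate fixed points, weighting each by the probability that the profile gives to its signs. These weights sum to one for every value of the inputs, which makes the second moment polynomial in $N$ at all parameter values. Gaussian concentration and a repair step then give exact fixed points w.h.p. Weighted second moments go back to Achlioptas and Peres (2004), and the use of concentration after a weak second moment bound goes back to Frieze (1990).

For Theorem~\ref{main} we set aside a bounded number of units and freeze the rest, which we call the bulk. The direct connections among the chosen units vanish as $N\to\infty$. Their indirect connections through the bulk depend on the frozen pattern, and for exponentially rare patterns they are of order one. We show that every sufficiently small multiple of a given matrix is approximately attained, by an argument modeled on the Dvoretzky--Milman theorem. Weak couplings suffice because units near a fold are very sensitive. Such units obey the quadratic canonical model of Hoppensteadt and Izhikevich (1997), in which we embed $f$ using fast auxiliary variables, in the spirit of Vakulenko (2000).

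We use the following standard tools (Vershynin, 2018): Gaussian concentration, the Hanson--Wright inequality, the Sudakov--Fernique comparison, and Sudakov's inequality. The last says that $n$ centered jointly Gaussian variables at mutual $L^2$ distance at least $\delta$ have expected maximum at least $c\delta\sqrt{\log n}$. Also, $\|T\|\le3g$ w.h.p. Unmarked norms are Euclidean or operator norms, $\|\cdot\|_F$ is the Frobenius norm, and $|\cdot|_{\max}$ is the largest modulus of an entry. Constants $C,c>0$ are independent of $N$, which is always taken large.

\section*{Analysis of the Fixed Points}

\subsection*{Choice of a Profile}

The inequality $x<\sinh x\cosh x$ for $x>0$ gives
\begin{equation}
\eta\,\psi_+'(\eta)<\psi_+(\eta)\qquad(\eta\ge0). \label{conc}
\end{equation}
For the step profile, $g^2\E\psi_\varsigma^2/\sigma^2$ therefore decreases strictly from $\infty$ to $0$ as $\sigma$ grows, so the first equation in \eqref{mf} determines $\sigma$.

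\begin{lemma}\label{profile}
If the step profile has $Q<1$, then $S>0$. If $S>0$ and $\epsilon>0$, there is an admissible profile with $Q<1$ and entropy above $S-\epsilon$, such that $m=0$ near $-\etam$ and $m=1$ near $\etam$.
\end{lemma}

\begin{proof}
Changing the step profile to $1/2$ on $[-\delta,\delta]$ changes both averages in \eqref{mf} by $O(\delta)$, locally uniformly in $\sigma$. For small $\delta$ the first equation has a nearby root, where $Q<1$ and the entropy is positive. The sufficient condition stated earlier follows because $|x_\varsigma(\eta)|>x_0$ almost surely for the step profile.

For the second claim, take an admissible profile with positive entropy above $S-\epsilon/2$, and keep $\sigma$ fixed. There is a set $I$ of positive measure, with closure in $(-\etam,\etam)$, on which $c\le m\le1-c$. The functions $\psi_+^2-\psi_-^2$ and $\psi_+'^2-\psi_-'^2$ are analytic on $(-\etam,\etam)$. The first is bounded and nonzero and the second is unbounded, so they are linearly independent on $I$. Uniformly small changes of $m$ on $I$ can thus shift the two averages by any small vector. Now set $m=0$ and $m=1$ in small neighborhoods of $-\etam$ and $\etam$. By dominated convergence, the averages and the entropy change little. A correction on $I$ restores the first equation and makes $Q<1$.
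\end{proof}

\subsection*{From Approximate to Exact Fixed Points}

For a state $x$ with all $|x_i|>\xm$, write $\eta=F(x)$, $\psi=\phi(x)$ and $\varsigma_i=\operatorname{sign}x_i$. For any matrix $T$ and $\re z\ge0$, put
\[
D_z=\diag\frac{\phi'(x_i)}{z+F'(x_i)},\qquad G_z=(I-TD_z)^{-1}T .
\]
Note that $(I-TD_z)^{-1}=I+G_zD_z$. Call $x$ an \emph{$L$-approximate fixed point} of $T$ if $\|T\|\le L$, $\min_i|x_i|\ge\xm+1/L$, $\|T\psi-\eta\|\le L\log N$, and for all $\re z\ge0$ the matrix $G_z$ exists with
\[
\|G_z\|\le L,\qquad |G_z|_{\max}\le N^{-1/L}.
\]

\begin{lemma}\label{repair}
Let $L\ge2$, let $x$ be an $L$-approximate fixed point of $T_1$, and let $\|T-T_1\|\le N^{-1/2}\log N$. Then $x$ is $2L$-approximate for $T$. Moreover, the network with matrix $T$ has a $K$-stable fixed point, with $K=K(L)$, whose signs differ from $\varsigma$ in at most $\log^3N$ places.
\end{lemma}

\begin{proof}
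The change in $G_z$ is $(I-TD_z)^{-1}(T-T_1)(I-D_zT_1)^{-1}$, of norm $O(N^{-1/2}\log N)$. This gives the first claim.

Choose $\kappa\in(0,\etam/3)$, depending on $L$, with $\varsigma_i\eta_i\ge-\etam+3\kappa$ for all $i$. Let $\theta^0=(I-TD_0)^{-1}(T\psi-\eta)$, so that $\|\theta^0\|\le C\log N$. Set $\varsigma_i'=\varsigma_i$ if $|\theta^0_i|\le\kappa$. Otherwise choose $\varsigma_i'$ with $\varsigma_i'(\eta_i+\theta_i^0)\ge0$. At most $C\log^2N$ signs change.

If $\|\theta-\theta^0\|_\infty\le\kappa/2$, then $\varsigma_i'(\eta_i+\theta_i)\ge-\etam+\kappa$, and we can define
\[
r_i(\theta)=\psi_{\varsigma_i'}(\eta_i+\theta_i)-\psi_i-(D_0\theta)_i .
\]
We have $|r_i(\theta)|\le C\theta_i^2$. This is Taylor's theorem when $|\theta_i^0|\le\kappa$, and otherwise it follows from $|\theta_i|\ge\kappa/2$. The state $x_i'=x_{\varsigma_i'}(\eta_i+\theta_i)$ is a fixed point exactly when $\theta=\theta^0+G_0r(\theta)$.

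Consider the compact convex set of $r$ with $\|r\|\le\log^3N$ and $\|r\|_1\le\log^7N$. On it, $\|G_0r\|_\infty\le N^{-1/(2L)}\log^7N$. Hence $\theta=\theta^0+G_0r$ satisfies
\begin{align*}
\|r(\theta)\|_1&\le C\|\theta\|^2\le C\log^6N,\\
\|r(\theta)\|&\le C\|\theta\|_4^2\le C\big(\|\theta^0\|^2+\|G_0r\|_\infty\|G_0r\|\big)\le C\log^2N .
\end{align*}
Brouwer's theorem gives a fixed point $x'$ with $\|\theta\|\le C\log^3N$.

Let $\Delta$ be the change in $D_z$ from $x$ to $x'$. Uniformly in $z$, we have $\|\Delta\|\le C$ and $|\Delta_{ii}|\le C|\theta_i|$. Thus $\|\Delta G_z\Delta\|\le|G_z|_{\max}\|\Delta\|_F^2\to0$. So $\|(G_z\Delta)^2\|\to0$, and $I-G_z\Delta$ has a bounded inverse. Since
\[
z-M_{x'}=(I-TD_z)(I-G_z\Delta)\big(z+\diag F'(x')\big),
\]
the resolvent of $M_{x'}$ is bounded on $\re z\ge0$, and hence on $\re z\ge-c$. As $\|M_{x'}\|\le C$, Cauchy's formula for $e^{tM_{x'}}$ gives $K$-stability.
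\end{proof}

\subsection*{Stability}

The condition $Q<1$ keeps the continuous part of the spectrum in the left half-plane (Ahmadian et al., 2013). Conditioning on a fixed point also adds a rank-one term to $T$, which could create an unstable outlier. Inequality \eqref{conc} will rule this out, through the last hypothesis below.

\begin{lemma}\label{plant}
Fix $\kappa>0$. Suppose that $\min_i|x_i|\ge\xm+\kappa$, $\|\eta\|\le\sqrt N/\kappa$, $\|\eta\|_\infty\le\log N$, and
\[
\frac{g^2}N\tr D_0^2\le1-\kappa,\qquad \sum_i\max(\eta_i\psi_i,0)(D_0)_{ii}\le(1-\kappa)\|\psi\|^2 .
\]
Let all entries of $T_0$ be independent $\mathcal N(0,g^2/N)$. For some $L=L(\kappa)$, w.h.p.\ and uniformly in $x$, the state $x$ is an $L$-approximate fixed point of
\[
T_*=T_0+(\eta-T_0\psi)\psi^\top/\|\psi\|^2 .
\]
\end{lemma}

\begin{proof}
In this proof $G_z$ refers to $T_0$. We use Theorem 2.1 of Bandeira et al.\ (2023). Let $X=A_0+\sum g_iA_i$ be a self-adjoint $n\times n$ matrix with independent standard Gaussians $g_i$, and form $X_{\rm free}$ by replacing them with free semicircular operators. With probability at least $1-e^{-t^2}$, the spectrum of $X$ lies within
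\[
C\Big(v^{1/2}\big\|\textstyle\sum_{i\ge1}A_i^2\big\|^{1/4}\log^{3/4}n+vt\Big)
\]
of that of $X_{\rm free}$, where $v^2$ is the norm of the covariance matrix of the entries.

\emph{The norm of $G_z$.} Let $D=\omega D_z$ with $|\omega|\le1+\kappa/4$. Since $|D_z|\le D_0$, we have $g^2\tr|D|^2/N\le1-\kappa/4$. Write the semicirculars as $l_{ij}+l_{ij}^*$, where $l_{ij}^*l_{i'j'}=\delta_{ii'}\delta_{jj'}$. The free model of $T_0$ is $\mathsf L+\mathsf L'$, where $\mathsf L_{ij}=gl_{ij}/\sqrt N$ and $\mathsf L'_{ij}=gl_{ij}^*/\sqrt N$. For diagonal $B$,
\[
\mathsf L^*B\mathsf L=\mathsf L'B\mathsf L'^*=\frac{g^2\tr B}{N}\,I,\qquad \mathsf L'B\mathsf L=\frac{g^2}NB .
\]
Hence $\|D\mathsf L\|=\|\mathsf L'D\|\le1-c$, and
\[
I-(\mathsf L+\mathsf L')D=(I-\mathsf L'D)(I-\mathsf LD)-g^2D^2/N
\]
has a bounded inverse. Apply the quoted theorem to the self-adjoint dilation of $I-T_0D$, for which $v=O(N^{-1/2})$ and $\|\sum A_i^2\|=O(1)$. It gives $\|(I-T_0D)^{-1}\|\le C$ w.h.p. The matrix $D_z$ is a Lipschitz function of $1/(1+z)$, which ranges over a bounded set. A finite net therefore gives an event $\mathcal E$, of probability $1-o(1)$, on which $\|T_0\|\le3g$ and this bound holds for all $z$ and $\omega$.

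\emph{The entries of $G_z$.} On $\mathcal E$, Cauchy's estimate in $\omega$ gives $\|(T_0D_z)^jT_0\|\le C(1+\kappa/4)^{-j}$. Fix $z$ and bounded deterministic vectors $u,u'$, and put $h_j=u^\top(T_0D_z)^jT_0u'$. Gaussian integration by parts in the first factor gives $|\E h_j|\le C^{j+1}/N$ for $j\le\log N$. The gradient of $h_j$ in the standardized entries has norm at most $CN^{-1/2}(j+1)(C\|T_0\|)^j$. By the Gaussian $L^p$ Poincar\'e inequality, $\|h_j\|_{L^{80}}\le C^{j+1}N^{-1/2}$. This is at most $N^{-2/5}$ for $j\le c_1\log N$, with $c_1$ small. Use Markov's inequality for these $j$ and the geometric bound for the others. We obtain
\begin{equation}
\Pr\big(\mathcal E,\ |u^\top G_zu'|>N^{-c}\big)\le N^{-10}. \label{iso}
\end{equation}

\emph{The rank-one term.} Put $a=\psi/\|\psi\|$, $b=\eta/\|\psi\|$ and $q=b+G_z(D_zb-a)$. Then $I-T_*D_z=(I-T_0D_z)(I-qa^\top D_z)$, so
\[
(I-T_*D_z)^{-1}T_*=G_z+\frac{q\,(a^\top+a^\top D_zG_z)}{1-a^\top D_zq}.
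\]
Apply \eqref{iso} on a net of $O(N^2)$ values of $z$. W.h.p., for all $z$, the quantities $|G_z|_{\max}$, $\|q\|_\infty$ and $|a^\top D_z(q-b)|$ are $O(N^{-c})$. Since $0\le\re D_z\le D_0$, the last hypothesis gives $\re a^\top D_zb\le1-\kappa$. The denominator is thus bounded away from zero, and the required bounds follow. Finally, $T_*\psi=\eta$.
\end{proof}

\subsection*{Counting}

\begin{proof}[Proof of Theorem~\ref{count}]
Take a profile from Lemma~\ref{profile}. For now, let $T$ have an independent Gaussian diagonal as well. Parametrize states by $x_i=x_{\varsigma_i}(\eta_i)$, with the measure
\[
\nu(dx)=\sum_\varsigma\prod_im_{\varsigma_i}(\eta_i)\,d\eta .
\]
Let $p_v$ be the density of $\mathcal N(0,vI_N)$, and put $v(x)=(g^2\|\psi\|^2+1)/N$. Let $\mathcal T$ be the set of states that satisfy the hypotheses of Lemma~\ref{plant} and
\[
|v(x)-\sigma^2|+\Big|\frac{\|\eta\|^2}N-\sigma^2\Big|\le\frac C{\sqrt N},\qquad \prod_im_{\varsigma_i}(\eta_i)\le e^{-(S-2\epsilon)N}.
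\]
Under the probability measure $p_{\sigma^2}(\eta)\nu(dx)$ the coordinates are independent and identically distributed. By \eqref{mf}, \eqref{conc}, the law of large numbers and Chebyshev's inequality, $\mathcal T$ has probability at least $1/2$ for suitable $\kappa$ and $C$. On $\mathcal T$, a Taylor expansion gives $p_{v(x)}(\eta)\ge cp_{\sigma^2}(\eta)$. Define
\[
Z=\int_{\mathcal T}p_{1/N}(\eta-T\psi)\,\mathbf 1\{x\text{ is $2L$-approximate for }T\}\,\nu(dx)=\sum_\varsigma Z_\varsigma ,
\]
where $Z_\varsigma$ is the contribution of one sign pattern.

We have $\E p_{1/N}(\eta-T\psi)=p_{v(x)}(\eta)$. Tilting the law of $T$ by this kernel leaves its restriction to $\psi^\perp$ unchanged. It makes $T\psi$ Gaussian with mean $(1-1/(Nv(x)))\eta$ and coordinate variance at most $1/N$. Under the tilted law, $T$ is thus w.h.p.\ within $O(N^{-1/2})$ of a copy of $T_*$. Lemmas~\ref{plant} and~\ref{repair} give $\E Z\ge c$.

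For two states, the expected product of the kernels is the density $p_V(\eta,\eta')$ of $N$ independent centered Gaussian pairs. Their covariance $V$ is $g^2/N$ times the Gram matrix of $\psi,\psi'$, plus $I/N$. Thus $I/N\le V\le CI$. There is a fixed grid of $CN^6$ matrices that contains, for each such $V$, a matrix $V'$ with
\[
V\le V'\le V+N^{-2}I\le(1+1/N)V .
\]
Then $p_V\le(\det V'/\det V)^{N/2}p_{V'}\le e\,p_{V'}$. So $p_V$ is bounded by $e\sum_{V'}p_{V'}$, which does not depend on the signs. The weights of the signs sum to one and each $p_{V'}$ integrates to one. Therefore
\[
\E Z^2\le CN^6,\qquad \E\sum_\varsigma Z_\varsigma^2\le CN^6e^{-(S-2\epsilon)N},
\]
where the second bound uses the definition of $\mathcal T$ for one of the two weights.

By the Paley--Zygmund and Markov inequalities, with probability at least $cN^{-6}$ we have both $Z\ge c$ and $\sum Z_\varsigma^2\le e^{-(S-3\epsilon)N}$. On this event, Cauchy--Schwarz shows that at least $ce^{(S-3\epsilon)N}$ sign patterns carry approximate fixed points.

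By Gaussian concentration, $T$ is w.h.p.\ within Frobenius distance $C\sqrt{\log N/N}$ of a matrix in this event. Deleting the diagonal changes $T$ by the same order in operator norm. Lemma~\ref{repair} now turns each of the patterns into a $K$-stable fixed point of \eqref{net}. Each fixed point arises from at most $(N+1)^{\log^3N}$ patterns, so $\Sigma\ge S-4\epsilon$.
\end{proof}

\subsection*{Separation of the Fixed Points}

Different fixed points will be useful only if their linear responses differ. Call a family \emph{$\delta$-separated} if $\|\phi(x)^2-\phi(x')^2\|\ge\delta\sqrt N$ for all distinct members.

\begin{lemma}\label{sep}
For every $K$ and $\epsilon>0$ there is $\delta>0$ such that, w.h.p., every family $\mathcal X$ of $K$-stable fixed points has a $\delta$-separated subfamily of size at least $e^{-\epsilon N}|\mathcal X|$.
\end{lemma}

\begin{proof}
Assume $\|T\|\le3g$. If $x'$ is $K$-stable and $x''$ is another fixed point, Taylor's theorem and $\|M_{x'}^{-1}\|\le K^2$ give $\|x''-x'\|\le C\|x''-x'\|_\infty\|x''-x'\|$. So $\|x''-x'\|_\infty\ge c$. Consider a ball of radius $\delta_0\sqrt N$ with center $y$. Rounding $2(x'-y)/c$ toward zero maps its $K$-stable fixed points injectively to integer vectors of $\ell^1$ norm at most $C\delta_0^2N$. For small $\delta_0$ there are at most $e^{\epsilon N}/2$ of these.

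Fixed points satisfy $x=T_sv$, where $v=\phi(x)$. By a greedy selection, it therefore suffices to show the following for any $\delta_2>0$ and a small enough $\delta$. W.h.p.\ no two fixed points have $\|v^2-v'^2\|<\delta\sqrt N$ while $\|v\pm v'\|\ge\delta_2\sqrt N$ for both signs.

Suppose there is such a pair, and put $\delta_1=\sqrt\delta$. Since $(|v_i|-|v_i'|)^2\le|v_i^2-v_i'^2|$, there is a diagonal sign matrix $O$ with $\|v'-Ov\|\le\delta_1\sqrt N$. Choose $u$ from a fixed grid of $(3/\delta_1)^N$ points in $[-1,1]^N$, with $\|u-v\|_\infty\le\delta_1$. Since $\|x\|,\|x'\|\le C\sqrt N$, there is a constant $B$ such that $|x_i|,|x_i'|\le B$ on a set $I$ of at least $0.9N$ indices. Let $\Psi$ be a Lipschitz function with $\Psi\circ\phi=F$ on $[-B,B]$. The fixed-point equations give
\[
\|(Tu-\Psi(u))_I\|+\|(TOu-\Psi(Ou))_I\|\le C\delta_1\sqrt N .
\]
The vectors $u\pm Ou$ have disjoint supports and norms at least $\delta_2\sqrt N/2$. For fixed $(u,O,I)$, the $2N$ coordinates of $T(u\pm Ou)$ are therefore independent Gaussians of variance at least $c\delta_2^2$. The displayed event has probability at most $(C\delta_1/\delta_2)^{1.8N}$. There are at most $(12/\delta_1)^N$ triples, so the union bound tends to zero for small $\delta_1$.
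\end{proof}

\section*{Analysis of the Effective Couplings}

Set aside the first $\ell$ units, with $\ell$ independent of $N$, and write
\[
T=\begin{pmatrix}T_D&\xi\\ \zeta&T_B\end{pmatrix}.
\]
The isolated bulk, with matrix $T_B$, is a network of size $N-\ell$ whose gain differs from $g$ by $O(1/N)$. This difference changes the vector field by $O(N^{-1/2})$ in $C^1$. The Jacobian is Lipschitz in $x$, uniformly in $N$, so by the contraction principle each $K$-stable fixed point moves by $O(N^{-1/2})$ and remains $2K$-stable. Lemma~\ref{sep} thus has the following consequence.

\begin{quote}
If $0<\Sigma'<\Sigma$, there are $K,\delta,\epsilon_1>0$ such that, for every fixed $\ell$, the bulk w.h.p.\ has a $\delta$-separated family $\mathcal X$ of at least $e^{(\Sigma'+\epsilon_1)N}$ $K$-stable fixed points.
\end{quote}

We condition on such a bulk, with $\|T_B\|\le3g$. From now on $T_s$, $\Phi_x$ and $M_x$ refer to the bulk. Its static response, and the response that the chosen units feel through it, are
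\[
R_x=-\Phi_xM_x^{-1},\qquad \mathcal K_x(t)=\xi\Phi_xe^{tM_x}\zeta,\qquad W_x=\xi R_x\zeta=\int_0^\infty\mathcal K_x(t)\,dt .
\]
We have $\|R_x\|\le K^2$. The identity $(I-\Phi_xT_s)(R_x-R_{x'})(I-T_s\Phi_{x'})=\Phi_x-\Phi_{x'}$, together with $\phi'=1-\phi^2$, shows that distinct members satisfy
\begin{equation}
\|R_x-R_{x'}\|_F\ge c\sqrt N,\qquad\|\phi(x)-\phi(x')\|\ge c\sqrt N . \label{Rsep}
\end{equation}

\subsection*{Tuning One Input}

\begin{lemma}\label{hit}
Consider $n$ vectors $v_x$ of norm at most $C_0$ and mutual distance at least $1/C_0$, and targets $b_x\in[-B,B]$. Let $\gamma$ be a standard Gaussian vector. There is $C=C(C_0)$ such that, with $H=C(B^2+\log^6N)$ and $n\ge e^H$, w.h.p.\ at least $e^{-H}n$ indices satisfy $|\gamma\cdot v_x-b_x|\le1/\log N$.
\end{lemma}

\begin{proof}
We first reach accuracy $\log N$. Keeping a fraction $1/(2B+2)$ of the indices, we may assume that all targets are within $1$ of one number $b$. By symmetry, take $b\ge0$. Form as many disjoint groups of size $\lceil e^{C(1+B^2)}\rceil$ as possible.

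By Sudakov's inequality, $\E\max\gamma\cdot v_x\ge b$ in each group. Removing one member lowers this expectation by at most $C_0$, and for a single member it is $0$. Some subgroup therefore has expected maximum within $C_0$ of $b$. By concentration, its maximizer meets its target to within $\log N$ with probability $1-o(1)$. By Markov's inequality, w.h.p.\ at least half of the groups succeed.

Now write $\gamma=\sqrt{1-\tau^2}\,\gamma'+\tau\gamma''$, with independent standard $\gamma',\gamma''$ and $\tau=\log^{-2}N$. Apply the first step to $\gamma'$, leaving errors of at most $\log N$. Apply it again to $\gamma''$ and the surviving indices, with targets of size at most $\log^3N$. The final error is at most $\tau\log N$.
\end{proof}

\subsection*{Tuning All Couplings and Biases Together}

For a matrix-valued function of time, put $[h]=\sup_{t\ge0}e^{t/(2K)}\|h(t)\|$.

\begin{proposition}\label{prog}
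Fix a nonzero $\Omega\in\R^{k\times k}$ and $\vartheta>0$. There are $A_0,w_0>0$, independent of $\ell$, with the following property. Fix $0<w\le w_0$, a matrix $P\in\R^{\ell\times k}$ with orthonormal columns, a vector $p^0$ in its range, and $b\in\R^\ell$. W.h.p.\ at least $e^{\Sigma'N}$ members of $\mathcal X$ satisfy all of
\begin{itemize}
\item[(a)] $\|P^\top W_xP-w\Omega\|\le\vartheta w$;
\item[(b)] $[P^\top\mathcal K_xP]\le A_0w$ and $[\mathcal K_x-PP^\top\mathcal K_xPP^\top]=o(1)$;
\item[(c)] $\xi\phi(x)+W_xp^0=b+o(1)$;
\item[(d)] $\|e^{tM_x}\zeta p\|_4\le N^{-1/5}e^{-t/(2K)}\|p\|$ for all $t\ge0$ and $p\in\R^\ell$.
\end{itemize}
The $o(1)$ terms are uniform in $x$.
\end{proposition}

\begin{proof}
By rotation invariance, let $P$ consist of the first $k$ coordinate vectors. Split the rows of $\xi$ into $\bar\xi,\xi^\perp$ and the columns of $\zeta$ into $\bar\zeta,\zeta^\perp$ accordingly. Write $\bar\xi=g(\gamma^1+\gamma^2)/\sqrt{2N}$ with independent standard Gaussian matrices. We reveal $\bar\zeta,\gamma^1,\gamma^2,\zeta^\perp,\xi^\perp$ in this order. W.h.p.\ $\|\xi\|,\|\zeta\|\le2g$. The constants $C,c$ here do not depend on $w$, on $\ell$, or on a small number $\tau$ chosen below.

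We need two estimates for a fixed $x$. For any $h$,
\[
[h]\le\|h(0)\|+\int_0^\infty e^{t/(2K)}\Big(\frac{\|h\|}{2K}+\|h'\|\Big)\,dt .
\]
Let $h$ be an entry of $\mathcal K_x$. Given either its row of $\xi$ or its column of $\zeta$, the variables $h(t)$ and $h'(t)$ are centered Gaussians with standard deviation at most $Ce^{-t/K}/\sqrt N$. The triangle inequality for the sub-Gaussian norm gives
\begin{equation}
\Pr([h]>u)\le2e^{-cu^2N}. \label{tail}
\end{equation}
Similarly, $\E\|B\zeta_j\|_4\le C\|B\|N^{-1/4}$ for a column $\zeta_j$ and a fixed matrix $B$. Hence
\begin{equation}
\sup_t e^{t/(2K)}\|e^{tM_x}\zeta_j\|_4\le N^{-1/5}/\ell\quad\text{with probability }1-o(1). \label{four}
\end{equation}
We also use Markov's inequality in this form: if each member of a family fails a condition with probability at most $\pi\to0$, then w.h.p.\ the fraction that fail is at most $\sqrt\pi$.

\emph{Step 1: the matrix.} Divide $\mathcal X$ in advance into groups of size $2\lceil e^{C_1w^2N}\rceil$, dropping any remainder. Let $U_x$ be the matrix whose $k+1$ columns are those of $R_x\bar\zeta$, followed by $\phi(x)/\sqrt N$. The Gram matrix of $U_x-U_{x'}$ has mean $\diag(\omega^2,\dots,\omega^2,\omega'^2)$, where $\omega'\le2$ and, by \eqref{Rsep},
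\[
\omega^2=g^2\|R_x-R_{x'}\|_F^2/N\in[c,C].
\]
By Hanson--Wright and Gaussian tail bounds, it is within $\tau^2$ of this mean except with probability $Ce^{-c\tau^4N}$. Take $w_0$ small compared with $\tau^2$. Then, with probability $1-o(1)$, all pairs in a given group obey this bound, and at least half of its members satisfy \eqref{four} for $j\le k$. Keep those members.

For $\Theta\in\R^{k\times(k+1)}$, consider the Gaussian process $X_x^\Theta=\tr(\Theta^\top\gamma^1U_x)$. Put
\[
\Theta_0=(\Omega,0)/\|\Omega\|_F,\qquad\beta=w\|\Omega\|_F\sqrt{2N}/g .
\]
If $C_1$ is large, the argument of Lemma~\ref{hit} gives a subgroup on which $\E\max X^{\Theta_0}=\beta+O(1)$.

Let $\Theta$ be a unit matrix orthogonal to $\Theta_0$ in the Frobenius inner product. The increments of $X^{\Theta_0}$ and of $X^{\Theta_0\pm\tau\Theta}$ all have variance $\omega^2+O(\tau^2)$. There is no term of order $\tau$, because right multiplication by the mean Gram matrix sends $\Theta_0$ to $\omega^2\Theta_0$. By Sudakov--Fernique,
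\[
\E\max X^{\Theta_0\pm\tau\Theta}\le(1+C\tau^2)\beta+O(1).
\]
With probability $1-o(1)$, these maxima are within $\log N$ of their means. The maximizer $x$ of $X^{\Theta_0}$ then has $\tau|X_x^\Theta|\le C\tau^2\beta+O(\log N)$. Letting $\Theta$ run through an orthonormal basis gives $\|\gamma^1U_x-\beta\Theta_0\|\le C\tau\beta$, and so
\begin{equation}
\Big\|\frac g{\sqrt{2N}}\gamma^1R_x\bar\zeta-w\Omega\Big\|\le C\tau w,\qquad \frac{\|\gamma^1\phi(x)\|}{\sqrt N}\le C\tau w\sqrt N . \label{step1}
\end{equation}
W.h.p.\ at least half of the groups supply such a member. A fraction $e^{-Cw^2N}$ of $\mathcal X$ survives.

\emph{Step 2: the first $k$ biases.} The vectors $v_x=(\phi(x)+R_x\zeta p^0)/\sqrt N$ depend only on $\bar\zeta$. They are bounded and separated, by \eqref{Rsep}. By \eqref{step1}, the first $k$ equations of (c) ask the rows of $\gamma^2$ to meet targets of size at most $C\tau w\sqrt N$ on these vectors. Lemma~\ref{hit}, applied row by row, achieves this for a fraction $e^{-C\tau^2w^2N}$ of the survivors of Step 1.

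Among the survivors of Step 1, the fraction with $\|\gamma^2R_x\bar\zeta\|>C_2\tau w\sqrt N$ is w.h.p.\ at most $e^{-cC_2^2\tau^2w^2N}$. For large $C_2$ this is negligible in comparison, and we discard them. Now (a) holds if $\tau$ is small compared with $\vartheta$.

Likewise, by \eqref{tail}, the fraction of the original family with $[P^\top\mathcal K_xP]>A_0w$ is w.h.p.\ at most $e^{-cA_0^2w^2N}$. For large $A_0$ we can discard these too.

\emph{Step 3: the other rows and columns.} The survivors are independent of $\zeta^\perp$. By \eqref{tail} and \eqref{four}, all but a vanishing fraction of them satisfy (d) and have $[h]\le N^{-1/4}$ for every entry $h$ of $\bar\xi\Phi_xe^{tM_x}\zeta^\perp$.

Finally, apply Lemma~\ref{hit} to the rows of $\xi^\perp$, whose targets are bounded. This completes (c) and keeps a fraction $\exp(-O(\log^6N))$. By \eqref{tail}, only a fraction $e^{-c\sqrt N}$ have an entry of $\mathcal K_x$ in these rows with $[h]>N^{-1/4}$. Discarding them completes (b).

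In total, a fraction $e^{-Cw^2N}$ survives. Take $Cw_0^2<\epsilon_1$, which also ensures that each step had enough members to work with.
\end{proof}

\section*{Analysis of the Dynamics}

\subsection*{Invariant Manifolds}

We need a form of the classical invariant manifold theorem (Fenichel, 1971) whose constants do not depend on dimension. For an operator $B$ on a normed space, let $\mu(B)=\lim_{h\downarrow0}(\|I+hB\|-1)/h$ be its logarithmic norm. It is convex in $B$.

\begin{lemma}\label{graph}
Let $\mathcal D\subset\R^d$ be a closed box. Let $e=(e_j)$ range over a finite product of finite-dimensional normed spaces, with $\|e\|=\max\|e_j\|$. Consider a $C^1$ system
\[
Y'=a(Y,e),\qquad e_j'=\Lambda_jV_j(Y,e)
\]
near $\mathcal S=\mathcal D\times\{\|e\|\le\rho\}$. Suppose that $a=0$ for $Y\in\partial\mathcal D$, and that on $\mathcal S$
\begin{gather*}
\|\partial_Ya\|,\ \|\partial_ea\|\le L,\qquad \|V_j(Y,0)\|\le\rho/2,\qquad\|\partial_YV_j\|\le\theta,\\
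\mu(\partial_{e_j}V_j)+\sum_{i\ne j}\|\partial_{e_i}V_j\|\le-1,
\end{gather*}
where $0<\theta\le1/2$ and $\Lambda_*=\min\Lambda_j\ge8L>0$. Then $\mathcal S$ is forward invariant and contains an invariant graph $e=H(Y)$. The map $H$ is $C^1$ in the interior of $\mathcal D$, with $\|H\|\le\rho/2$ and $\|DH\|\le2\theta$. Along trajectories, $\|e-H(Y)\|$ decays at rate at least $\Lambda_*/2$.
\end{lemma}

\begin{proof}
For a block of maximal norm, the right derivative of $\|e_j\|$ is at most $\Lambda_j(\rho/2-\|e\|)$. So $\mathcal S$ is forward invariant, and the intersection $\mathcal M$ of its forward images lies in $\|e\|\le\rho/2$. The flow from $(Y_0,0)$ defines a map $Y_0\mapsto Y(t)$ that fixes $\partial\mathcal D$ and is therefore onto $\mathcal D$. By compactness, $\mathcal M$ projects onto $\mathcal D$.

Let $(\delta Y,\delta e)$ be a difference of two solutions, or a solution of the linearized system. Where $\|\delta e\|\ge2\theta|\delta Y|$, the norm $\|\delta e\|$ decays at rate at least $\Lambda_*/2\ge4L$. In the cone $\|\delta e\|\le2\theta|\delta Y|$ we have $|\delta Y'|\le2L|\delta Y|$. The cone is thus forward invariant. A difference outside the cone grows without bound in backward time, so all differences of points of $\mathcal M$ lie in the cone. Hence $\mathcal M$ is the graph of a $2\theta$-Lipschitz map $H$.

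For $p\in\mathcal M$, carry the plane $\delta e=0$ from time $-t$ to time $0$ along the orbit of $p$. The result is the graph of a linear map $\Pi_t(p)$, continuous in $p$. Take a tangent vector at $p$ that was in the cone at time $-t$, and subtract the vector of this plane with the same $\delta Y$. The difference is zero or lies outside the cone at all earlier times. Therefore
\[
\|\delta e-\Pi_t\delta Y\|\le e^{-4Lt}\|\delta e(-t)\|\le e^{-2Lt}|\delta Y| .
\]
So $\Pi_t$ converges uniformly to a continuous $\Pi$. Every limit of normalized secants of $\mathcal M$ at $p$ was in the cone at all earlier times, and thus lies in the graph of $\Pi(p)$. This proves that $H$ is $C^1$. Finally, the right derivative of $\|e-H(Y)\|$ is at most $(2\theta L-\Lambda_*)\|e-H(Y)\|$.
\end{proof}

The next three subsections prove Theorem~\ref{main}. The constants $K,\delta,\epsilon_1$ have been fixed. We will choose, in this order, a polynomial field $\mathsf p$, a small $\rho$, a large $\Lambda$, a small $\vartheta$, a small $w$, and a large $N$.

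\subsection*{A Quadratic System}

The change of variables $Y=F(y)$ carries $f$ to a field on $F(\mathcal B)$. Approximate that field by a polynomial field $\mathsf p$ whose pullback points inward and is within $\epsilon/2$ of $f$ in $C^1$. Fix a closed box $\mathcal D\subset(-\etam,\infty)^d$ with $F(\mathcal B)$ in its interior.

A product is a difference of squares, so any polynomial can be evaluated by repeatedly squaring affine expressions. Thus there are affine maps $\lambda_0,\dots,\lambda_{j_0}$ such that the recursion
\[
\alpha_j^*(Y)=\lambda_j(Y,\pi_1^*,\dots,\pi_{j-1}^*),\qquad\pi_j^*(Y)=\alpha_j^*(Y)^2\qquad(1\le j\le j_0)
\]
gives $\lambda_0(Y,\pi^*)=\mathsf p(Y)+Y^2$. Consider the system
\begin{equation}
\begin{aligned}
Y'&=-Y^2+\lambda_0(Y,\pi),\\
\alpha_j'&=\Lambda\big(\lambda_j(Y,\pi_1,\dots,\pi_{j-1})-\alpha_j\big)+2\alpha_j\pi_j/\Lambda,\\
\pi_j'&=\Lambda(\alpha_j^2-\pi_j)+\pi_j^2/\Lambda .
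\end{aligned}\label{quad}
\end{equation}
Let $u$ consist of the $k_0=d+2j_0$ linear coordinates $Y$ and $\pm\alpha_j-\pi_j/\Lambda$. In these coordinates \eqref{quad} reads
\[
u'=-u^2+\mathcal A(u),
\]
with $\mathcal A$ affine.

\subsection*{Embedding in the Network}

Represent each variable $u_a$ by a population of $n$ units near the upper fold, and put $w=n^{-1/4}$. With $\phi_{\rm m}=\phi(\xm)=F''(\xm)/2$, write their states as
\[
z_{ai}=\xm+w(\Lambda+u_{ai})/\phi_{\rm m},\qquad a\le k_0,\quad i\le n .
\]
Let $\bar u_a$ be the mean of $u_{ai}$ over $i$, and let $(Y,\alpha,\pi)$ be the linear coordinates of $\bar u$ defined above. The first $d$ units of the network serve as outputs, with states $z_j=y_j$. Thus $\ell=k_0n+d$. The size of the populations is what allows weak couplings to move the outputs by amounts of order one.

Let the $k=k_0+d$ columns of $P$ be the normalized indicators of the populations and of the individual outputs. Let $p^0$ equal $\phi(\xm+w\Lambda/\phi_{\rm m})$ on the populations and $0$ on the outputs, and put $p=\phi(z)-p^0$. Since $\phi'(\xm)=1/s$ and $\sqrt n=w^{-2}$,
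\begin{equation}
wP^\top p=\Big(\frac{\bar u}{s\phi_{\rm m}},0\Big)+O(w). \label{Pp}
\end{equation}
Choose $\Omega$, which does not depend on $w$, and $b$ so that
\begin{gather*}
\Omega\Big(\frac{\bar u}{s\phi_{\rm m}},0\Big)=\Big(\frac{2\Lambda\bar u+\mathcal A(\bar u)-\mathcal A(0)}{\phi_{\rm m}},\,Y\Big),\\
b_{ai}=-\etam+\frac{w^2}{\phi_{\rm m}}\big(\Lambda^2+\mathcal A_a(0)\big),\qquad b_j=0 .
\end{gather*}
Take any $x$ supplied by Proposition~\ref{prog}, and drop the subscript $x$. W.h.p.\ we also have $\|T_D\|=o(1)$ and $\|\xi\|\le2g$.

Write the state of the bulk as
\[
x_B=x-M^{-1}\zeta\phi(z)+\sqrt w\,q,
\]
and put $r=\phi(x_B)-\phi(x)-\Phi(x_B-x)$. By (c), the network equations become
\begin{align}
\dot z&=-F(z)+b+Wp+\sqrt w\,\xi\Phi q+\xi r+o(1),\label{zeq}\\
\dot q&=Mq+w^{-1/2}\big(M^{-1}\zeta\dot p+T_sr\big).\label{qeq}
\end{align}
We measure $u$ and $y$ in the maximum norm. For inputs, outputs and bulk states we use
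\begin{gather*}
|h|_{\rm in}=\max\{w^{-2}|h_{ai}|,\ |h_j|\},\qquad|p|_{\rm out}=\max\{w^{-1}|p_{ai}|,\ w|p_j|\},\\
\|q\|_*=\sup_{t\ge0}e^{t/(2K)}\Big(|\xi\Phi e^{tM}q|_{\rm in}+N^{1/8}\|e^{tM}q\|_4\Big).
\end{gather*}
Then $|Pv|_{\rm in}=\|v\|_\infty$ and $w\|P^\top p\|_\infty\le|p|_{\rm out}$. The definition gives $\|e^{tM}\|_*\le e^{-t/(2K)}$, so in this norm $\mu(M)\le-1/(2K)$ and $\|M^{-1}\|_*\le2K$. By (b), (d) and $K$-stability, all vectors $p$ and $q$ satisfy
\begin{equation}
\|\zeta p\|_*\le(A_0\sqrt k+1)|p|_{\rm out},\qquad\|q\|_*\le C_wN^{1/8}\|q\| , \label{star}
\end{equation}
where $C_w$ is independent of $N$.

Restrict to fixed bounded ranges of $u$ and $y$, and to $\|q\|_*\le1$. Write $\err$ for any function whose $C^1$ norm there is at most
\[
C\big(\vartheta+(1+A_0)\sqrt w\big)+o(1),
\]
with $C$ independent of $\vartheta$, $w$ and $N$. Our order of choices makes this as small as we wish.

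The map $(u,y,q)\mapsto x_B-x$ has $C^1$ norm at most $C_wN^{-1/8}$ as a map into $\ell^4$. Since $|\phi''|\le1$, H\"older's inequality bounds the $C^1$ norm of $r$, as a map into $\ell^2$, by $C_wN^{-1/4}$. By \eqref{star}, the terms containing $r$ in \eqref{zeq} and \eqref{qeq} are $o(1)$.

By (a) and (b), $W=wP\tilde\Omega P^\top+o(1)$ with $\|\tilde\Omega-\Omega\|\le\vartheta$. Also
\[
F(z_{ai})=-\etam+w^2(\Lambda+u_{ai})^2/\phi_{\rm m}+O(w^3).
\]
This expansion and \eqref{Pp} hold in $C^1$. Substituting them in \eqref{zeq} gives
\begin{align}
\dot u_{ai}&=w\big(-u_{ai}^2-2\Lambda(u_{ai}-\bar u_a)+\mathcal A_a(\bar u)+\err\big),\label{ueq}\\
\dot y&=-F(y)+Y+\err .\label{yeq}
\end{align}
It follows that $\dot p_{ai}=O(w^2)$ and $\dot p_j=O(1)$ in $C^1$, so $\dot p$ is $O(w)$ in the output norm. By \eqref{qeq} and \eqref{star},
\begin{equation}
\dot q=Mq+\err . \label{qfin}
\end{equation}

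\subsection*{The Attracting Copies}

Use the slow time $wt$, the slow variable $Y$, and the four blocks
\[
\chi=(\alpha-\alpha^*(Y),\pi-\pi^*(Y)),\qquad\tilde u=(u_{ai}-\bar u_a),\qquad\tilde y=y-x_+(Y),\qquad q .
\]
Together they are smooth coordinates on an open subset of $\R^N$. Equations \eqref{quad} and \eqref{ueq}--\eqref{qfin} give
\begin{align*}
Y'&=\mathsf p(Y)+B_0\chi+O(\|\tilde u\|^2)+\err,\\
\chi'&=\Lambda\big(V(Y,\chi)+O(\|\tilde u\|^2)+O(1/\Lambda)+\err\big),\\
\tilde u'&=\Lambda\big(-2\tilde u+O(1/\Lambda)+\err\big),\\
\tilde y'&=w^{-1}\big(Y-F(x_+(Y)+\tilde y)+\err\big),\\
q'&=w^{-1}\big(Mq+\err\big).
\end{align*}
Here $B_0$ is a fixed matrix and $V=(\lambda_j-\alpha_j,\ \alpha_j^2-\pi_j)_j$. The terms $O(\|\tilde u\|^2)$ are quadratic forms, and the terms $O(1/\Lambda)$ are bounded in $C^1$. Their implied constants do not depend on $\rho$, $\Lambda$, $w$ or $N$.

We check the hypotheses of Lemma~\ref{graph}. We have $V(Y,0)=0$. In the order $\alpha_1,\pi_1,\alpha_2,\dots$, the matrix $\partial_\chi V+I$ is strictly triangular with bounded entries. Give $\chi$ a fixed weighted maximum norm in which this matrix has norm at most $1/2$. Also, $F'$ is bounded below by a positive constant near $x_+(\mathcal D)$.

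On $\mathcal S$, each of the four brackets then has logarithmic norm at most $-2\kappa$ in its own block, for a fixed $\kappa>0$. Its derivatives in $Y$ and in the other blocks are $O(\rho)+O(1/\Lambda)+\err$. Its value when all four blocks vanish is $O(1/\Lambda)+\err$. Divide the brackets by $\kappa$ and multiply their prefactors by $\kappa$. Multiply the right side of the $Y$ equation by a fixed cutoff, equal to $1$ near $F(\mathcal B)$ and to $0$ on $\partial\mathcal D$. With our order of choices, Lemma~\ref{graph} applies with $L=O(1)$, $\theta=O(\rho)$ and $\Lambda_*\ge2$.

Over $F(\mathcal B)$ the cutoff changes nothing, and the vector field on the graph is $\mathsf p+O(\rho)$ in $C^1$. Let $\Gamma(y)$ be the point of the graph above $Y=F(y)$. For small $\rho$, properties (i) and (ii) hold.

Let $U$ be the set where $Y$ is in the interior of $F(\mathcal B)$ and all four blocks have norm below $\rho$. It is forward invariant, because $Y'=\mathsf p(Y)+O(\rho)$ points inward. The decay in Lemma~\ref{graph} gives (iii). On $U$ we have $\|x_B-x\|_\infty=o(1)$, so by \eqref{Rsep} different members $x$ give disjoint sets $U$. Proposition~\ref{prog} supplies at least $e^{\Sigma'N}$ members. This proves Theorem~\ref{main}. \qed

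\subsection*{Permanent Chaos and Permanent Flipping}

\begin{proof}[Proof of Corollary~\ref{hyp}]
Embed the attractor in some $\R^d$, adding contraction in the normal directions if necessary. After a translation, and a change of the field away from the attractor, we obtain $\mathcal B$ and $f$ as in Theorem~\ref{main}. The attractor is the maximal invariant set in a compact neighborhood $\mathcal V$, on whose boundary $f$ points strictly inward.

By structural stability of locally maximal hyperbolic sets (Katok and Hasselblatt, 1995, Chapter 18), the maximal invariant set of $\tilde f$ in $\mathcal V$ is orbit equivalent to the attractor when $\epsilon$ is small. For small $\rho$, the set where $Y\in F(\mathcal V)$ and the four blocks have norm at most $\rho$ is a trapping region of the network. Its maximal invariant set lies on the graph, and so it is the image under $\Gamma$ of the maximal invariant set of $\tilde f$.

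For the last claim, take a hyperbolic attracting cycle and the suspension of the Smale--Williams solenoid. The latter has no fixed points and has positive topological entropy.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{flip}]
Repeat the construction with $d=2$ and
\[
\mathsf p(Y)=(R^2-|Y|^2)Y+(-Y_2,Y_1),\qquad R=2\etam+4 .
\]
Omit the block $\tilde y$, and let $y$ range over $(-B,B)^2$, where $B>0$ and $F(B)>R+2$. Equations \eqref{ueq}--\eqref{qfin} required only that $y$ be bounded. By \eqref{yeq} and the first estimate in the proof of Lemma~\ref{graph}, the open set
\[
\big||Y|-R\big|<1,\qquad\|\chi\|,\ \|\tilde u\|,\ \|q\|_*<\rho,\qquad\|y\|_\infty<B
\]
is forward invariant.

In this set $Y$ rotates with angular velocity $w(1+O(\rho))$. In every turn, $Y_1>\etam+1$ for a time of order $1/w$. During that time \eqref{yeq} gives $\dot y_1\ge1/2$ whenever $y_1\le\xm$. For small $w$, therefore, $y_1$ rises above $\xm$. By symmetry it falls below $-\xm$ half a turn later. The number and disjointness of these sets follow as before.
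\end{proof}

\section*{Discussion}

Wherever the mean-field entropy of Stern et al.\ (2014) is positive, a typical network has at least the predicted number of stable fixed points, to exponential order. Attractors of each hyperbolic type are at least as numerous, to exponential order, as the uniformly stable fixed points. This last statement does not depend on the mean-field formula, since Theorem~\ref{main} holds whenever $\Sigma>0$. The mechanism is that a change of frozen pattern changes the gains of the bulk units, and with them the effective wiring of the others. The pattern thus plays the part that trained weights or biases play in other universality results.

Several questions remain. Theorem~\ref{count} uses only fixed points whose inputs have a Gaussian histogram, and we do not claim that $\Sigma=S$. On our attractors all but a bounded number of units are constant up to $o(1)$, so the motion does not show in the population-averaged autocorrelation. We do not know whether a positive fraction of the units can take part. We have not estimated the volumes of the basins, so our results are consistent with simulations in which random initial states end at fixed points. Finally, the proof gives no efficient way to find a suitable pattern. Stern et al.\ suggested using clustered networks as tunable sources of slow or quasi-random signals. Such signals are already present in the untrained network, and the remaining problem is whether a brief input can be found that steers the network to the one wanted.

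\section*{References}
\begin{list}{}{\setlength{\leftmargin}{0.2in}\setlength{\itemindent}{-0.2in}\setlength{\itemsep}{0pt}}
\item Achlioptas, D. \& Peres, Y. (2004) The threshold for random $k$-SAT is $2^k\log2-O(k)$. J. Amer. Math. Soc. 17:947--973.
\item Ahmadian, Y., Fumarola, F. \& Miller, K.D. (2013) Properties of networks with partially structured and partially random connectivity. arXiv:1311.4672.
\item Bandeira, A.S., Boedihardjo, M.T. \& van Handel, R. (2023) Matrix concentration inequalities and free probability. Invent. Math. 234:419--487. arXiv:2108.06312.
\item Ben Arous, G., Fyodorov, Y.V. \& Khoruzhenko, B.A. (2021) Counting equilibria of large complex systems by instability index. Proc. Natl. Acad. Sci. USA 118:e2023719118.
\item Fenichel, N. (1971) Persistence and smoothness of invariant manifolds for flows. Indiana Univ. Math. J. 21:193--226.
\item Frieze, A.M. (1990) On the independence number of random graphs. Discrete Math. 81:171--175.
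\item Hart, A., Hook, J. \& Dawes, J. (2020) Embedding and approximation theorems for echo state networks. Neural Networks 128:234--247.
\item Hoppensteadt, F.C. \& Izhikevich, E.M. (1997) Weakly Connected Neural Networks. Springer.
\item Katok, A. \& Hasselblatt, B. (1995) Introduction to the Modern Theory of Dynamical Systems. Cambridge University Press.
\item Kivimae, P. (2024) Concentration of equilibria and relative instability in disordered non-relaxational dynamics. Commun. Math. Phys. 405.
\item Marino, R., Livi, R. \& Politi, A. (2026) Multiplicity of stable attractors in disordered neural models. arXiv:2607.22047.
\item Sompolinsky, H., Crisanti, A. \& Sommers, H.J. (1988) Chaos in random neural networks. Phys. Rev. Lett. 61:259--262.
\item Stern, M., Sompolinsky, H. \& Abbott, L.F. (2014) Dynamics of random neural networks with bistable units. Phys. Rev. E 90:062710. arXiv:1409.2535.
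\item Stubenrauch, J., Keup, C., Kurth, A.C., Helias, M. \& van Meegen, A. (2022) The distribution of unstable fixed points in chaotic neural networks. arXiv:2210.07877.
\item Sussillo, D. \& Abbott, L.F. (2009) Generating coherent patterns of activity from chaotic neural networks. Neuron 63:544--557.
\item Touboul, J. (2026) On the number of equilibria of random recurrent neural networks. arXiv:2612.43803.
\item Vakulenko, S.A. (2000) Dissipative systems generating any structurally stable chaos. Adv. Differential Equations 5:1139--1178.
\item Vershynin, R. (2018) High-Dimensional Probability. Cambridge University Press.
\item Williams, E., Payeur, A., Ryoo, A.H.-W., Jiralerspong, T., Perich, M.G., Mazzucato, L. \& Lajoie, G. (2024) Expressivity of neural networks with random weights and learned biases. arXiv:2407.00957.
\end{list}

\end{document}
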